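# Typical Partitions in the Monomial Expansion of the two-dimensional Dyson Gas for Integer Values of Γ/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $m=\Gamma/2$ is an integer, the thermal averages of the two-dimensional one-component plasma on the hard or soft disk become averages over the partitions in the monomial expansion of a power of the Vandermonde determinant. We determine the local structure of a typical partition for every fixed $m$. The multiplicities of any fixed number of distinct values, which tend to infinity and stay below $mN-(mN)^{1/2+\varepsilon}$, become independent with mean $1/m$. They are Bernoulli for odd $m$ and geometric for even $m$. This gives the limiting joint law of these orbital occupation numbers in the Laughlin state, with no assumption that the plasma is a fluid. The proof shows that, at distance at least $N^\varepsilon$ from the edge, each reduced density matrix of that state decays faster than any power off the diagonal. For odd $m$ we deduce that the term of the excess energy which mixes different partitions equals $-\frac{Q^2}{4}(1-\frac2\Gamma)N\log N+o(N\log N)$.

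Key words: Coulomb gas, one-component plasma, Laughlin state, random partitions

## 1. Introduction

The two-dimensional one-component plasma (2dOCP) consists of $N$ charges $Q$ that repel each other logarithmically in a uniform neutralizing background. Its coupling parameter is $\Gamma=Q^2/(k_BT)$. Throughout, $m=\Gamma/2$ is a fixed positive integer, and lengths are chosen so that the background density is $\rho_b=1/(\pi m)$. The background then fills the disk $D=\{|z|\le\sqrt M\}$, where $M=mN$.

The particles move in $\Lambda=D$ (hard disk) or in $\Lambda=\mathbb C$ (soft disk, or Dyson gas). In terms of the net charge $\xi=\sum_j\delta_{z_j}-\rho_b1_D$, the potential energy is

$$U=Q^2\Big(H+\sum_j\zeta(z_j)\Big),\qquad H=-\frac12\iint_{z\ne w}\log|z-w|\,\xi(dz)\,\xi(dw).\tag{1}$$

Here $\zeta=0$ on $D$, and $\zeta(z)=\frac{|z|^2-M}{2m}-N\log\frac{|z|}{\sqrt M}\ge0$ outside. The Boltzmann density on $\Lambda^N$ is $|\Psi|^2$, where

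$$\Psi=\text{const}\cdot\prod_{i<j}(z_i-z_j)^m\,e^{-\sum_j|z_j|^2/2}\tag{2}$$

is Laughlin's wave function [2]. We write $\mathbb E$ for the thermal average and $U_{exc}=\mathbb E\,U$ for the excess energy.

The exact finite-$N$ computations of Téllez and Forrester [3] start from the expansion

$$\prod_{i<j}(z_i-z_j)^m=\sum_\mu\frac{C_\mu}{\prod_kn_k!}\sum_{\sigma\in S_N}(\operatorname{sgn}\sigma)^m\prod_jz_j^{\mu_{\sigma(j)}}.\tag{3}$$

The partitions satisfy $M-m\ge\mu_1\ge\dots\ge\mu_N\ge0$, and $n_k=n_k(\mu)$ is the number of parts equal to $k$. For odd $m$ the parts are distinct. The associated *partition average* is

$$\langle G\rangle_N=\frac{\sum_\mu w_\mu G(\mu)}{\sum_\mu w_\mu},\qquad w_\mu=\frac{C_\mu^2\prod_j\Phi_{\mu_j}}{\prod_kn_k!},\qquad\Phi_k=\frac1\pi\int_\Lambda|z|^{2k}e^{-|z|^2}dz,\tag{4}$$

where $dz$ denotes area.

Salazar and Téllez [1] expressed the excess energy and the pair density for odd $m$ as sums of two such averages. The first has the same form as at $\Gamma=2$, and the second mixes different partitions. Both can be evaluated only for small $N$. This raises the question treated here: what does a partition drawn from (4) look like when $N$ is large, and how much does each of the two terms contribute?

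Dunne [4] raised the related question of whether particular partitions dominate the Laughlin state. Mitra and MacDonald [5] computed $\langle n_k\rangle_N$ numerically and argued from the plasma analogy that it tends to $1/m$ in the interior; see [6] for recent data. However, the density at radius $\sqrt k$ averages about $\sqrt k$ consecutive multiplicities. A constant limiting density is therefore also compatible with the period-$m$ pattern of the root partition $\mu_j=m(N-j)$. On a cylinder of fixed radius the Laughlin state does have period $m$ [7, 8], and on thin cylinders it clusters exponentially [7, 9].

In the plane, Leblé [10] proved at every $\Gamma$ that bulk limit points of the 2dOCP are translation invariant. Boursier and Leblé [11] established a fluid phase at high temperature. Both results concern the particle positions. The joint law of the $n_k$ involves density matrices between points all around a large circle. Quantum central limit theorems such as Hudson's [12] suggest that the $n_k$ should become independent if these matrices cluster. We prove the clustering that is needed for every $m$, including the couplings $\Gamma\gtrsim140$ at which simulations show crystallization [13]. To our knowledge, even the limit of $\langle n_k\rangle_N$ for $k$ proportional to $N$ had not been proved on the disk for any $m\ge2$.

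The results are stated in Section 2. Section 3 relates partition averages to density matrices. Sections 4 and 5 contain the estimates on the plasma, which are applied to the density matrices in Section 6. The multiplicities, the energy and the pair density are treated in Sections 7, 8 and 9. The proofs are self-contained, and borrowed ideas are credited where they occur.

## 2. Summary of Results

All statements hold for both disks. We fix $0<\varepsilon<1/2$ and take $N\ge n$. Constants may depend on $m,\varepsilon$ and on the integers $n,p$ below, but not on $N$.

**Theorem 1.** *Let $0\le k_1\le\dots\le k_n\le M-M^{1/2+\varepsilon}$, and let $j_k$ be the number of times that $k$ occurs in this list. Put $\kappa=k_2$ if $n\ge2$ and $\kappa=N$ if $n=1$. Then*

$$\boxed{\ \Big|\Big\langle\prod_kn_k(n_k-1)\cdots(n_k-j_k+1)\Big\rangle_N-m^{-n}\prod_kc(j_k)\Big|\le\frac{C}{[\log(2+\kappa)]^{1/5}}\ }\tag{5}$$

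*where $c(j)=1_{j\le1}$ for odd $m$ and $c(j)=j!$ for even $m$.*

The limits in (5) are the factorial moments of independent variables of mean $1/m$. For odd $m$ these are Bernoulli. For even $m$ they take the value $j\ge0$ with probability $m/(m+1)^{j+1}$. Independence cannot extend to all pairs of bounded indices: for $m\ge2$ any two parts add up to at least $m$, so $n_0n_1=0$.

For odd $m$ it follows that the gaps between parts are geometric. For each $g\ge1$,

$$\frac1N\#\{j:\mu_j-\mu_{j+1}=g\}\longrightarrow\frac1m\Big(1-\frac1m\Big)^{g-1}\quad\text{in probability.}\tag{6}$$

Theorem 1 comes from a pointwise estimate on the reduced density matrices

$$\gamma_n(x;y)=\frac{N!}{(N-n)!}\int_{\Lambda^{N-n}}\Psi(x,X)\overline{\Psi(y,X)}\,dX,\qquad x,y\in\mathbb C^n,\qquad\gamma_0=1.\tag{7}$$

Let $P(z,w)=\pi^{-1}e^{z\bar w-|z|^2/2-|w|^2/2}$ be the Ginibre kernel, and let $D_t=\{|z|\le\sqrt M-tN^\varepsilon\}$. Define

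$$d(x,y)=\min_{\sigma\in S_n}\max_i|x_i-y_{\sigma(i)}|,\qquad r(x)=\min_{i\ne j}|x_i-x_j|,$$

with $r(x)=N$ when $n=1$.

**Theorem 2.** *For every $n,p\ge1$ and all $x,y\in D_1^n$,*

$$\boxed{\ \Big|\gamma_n(x;y)-m^{-n}\sum_{\sigma\in S_n}(\operatorname{sgn}\sigma)^m\prod_iP(x_i,y_{\sigma(i)})\Big|\le\frac{C\,(1+d(x,y))^{-p}}{[\log(2+r(x))]^{1/5}}\ }\tag{8}$$

Now let $m$ be odd. The functions $\psi_k(z)=z^ke^{-|z|^2/2}/\sqrt{\pi\Phi_k}$ are orthonormal on $\Lambda$, and each partition defines a Slater determinant of them. Let $E_\mu$ be the mean of $U$ in that determinant, and let $k_\mu(z,w)=\sum_j\psi_{\mu_j}(z)\overline{\psi_{\mu_j}(w)}$. The decompositions of [1] read

$$U_{exc}=\langle E_\mu\rangle_N+\langle\mathbb U_\mu\rangle_N,\qquad\rho^{(2)}(z_1,z_2)=\big\langle\det[k_\mu(z_i,z_j)]_{i,j=1,2}\big\rangle_N+\langle\mathbb S_\mu\rangle_N,$$

where $\mathbb U_\mu$ and $\mathbb S_\mu$ collect the cross terms between different partitions.

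**Theorem 3.** *Let $m$ be odd. As $N\to\infty$, one has $U_{exc}=O(N)$ and*

$$\boxed{\ \langle\mathbb U_\mu\rangle_N=-\frac{Q^2}4\Big(1-\frac2\Gamma\Big)N\log N+O\big(N(\log N)^{4/5}\big).\ }\tag{9}$$

*Moreover, for $z_1,z_2\in D_1$,*

$$\boxed{\ \Big|\big\langle\det[k_\mu(z_i,z_j)]\big\rangle_N-\rho_b^2\big(1-e^{-|z_1-z_2|^2}\big)\Big|\le\frac C{[\log(2+|z_1|+|z_2|)]^{1/5}}.\ }\tag{10}$$

Thus for $\Gamma=6,10,\dots$ neither term of the energy is extensive. The limiting determinantal term in (10) describes a hole containing only the fraction $2/\Gamma$ of a particle's charge.

## 3. Partition averages and density matrices

We may assume that $N$ is large, since bounded $N$ is covered by enlarging the constants. We write $\|A\|_p=(\mathbb E|A|^p)^{1/p}$, and $O(N^{-\infty})$ for a quantity smaller than every power of $1/N$.

For the hard disk, $\Phi_k/k!$ is the probability that a Gamma variable of shape $k+1$ is at most $M$. The central limit theorem, Chernoff's bound and Stirling's formula give, for both disks,

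$$\begin{aligned}&c\le\Phi_k/k!\le1,\qquad|\psi_k|^2\le C(1+k)^{-1/2}&&(k<M),\\&\Phi_k/k!=1+O(N^{-\infty})&&(k\le M-M^{1/2+\varepsilon}).\end{aligned}\tag{11}$$

Expand $\Psi$ in the products $\psi_{l_1}\otimes\dots\otimes\psi_{l_N}$. The squared moduli of the coefficients define an exchangeable law for $(l_1,\dots,l_N)$, whose decreasing rearrangement has the law (4). Counting ordered $n$-tuples of distinct particles with prescribed indices gives

$$\Big\langle\prod_kn_k(n_k-1)\cdots(n_k-j_k+1)\Big\rangle_N=\iint_{\Lambda^n\times\Lambda^n}\overline{\psi_{\mathbf k}(x)}\,\gamma_n(x;y)\,\psi_{\mathbf k}(y)\,dx\,dy,\tag{12}$$

where $\psi_{\mathbf k}=\psi_{k_1}\otimes\dots\otimes\psi_{k_n}$.

We call $T(x;y)$ a *Bargmann kernel* if it equals $e^{-\sum_i(|x_i|^2+|y_i|^2)/2}$ times an entire function of $(x,\bar y)$. For example, $\gamma_n$ is one. For fixed $a$, the function $e^{-|z|^2/2+|z-a|^2/2}$ is the modulus of an entire function. Subharmonicity therefore gives

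$$|T(x^0;y^0)|\le C\iint_{\mathcal P(x^0,y^0)}|T|,\tag{13}$$

where $\mathcal P(x^0,y^0)$ is the product of the unit disks centred at the $2n$ coordinates. We abbreviate $\Pi=\Psi(x,X)\overline{\Psi(y,X)}$.

## 4. Bounds on the density and the electric field

Local laws and fluctuation bounds for Coulomb gases are proved in great generality in [14, 15]. We give short proofs of the versions needed here, which apply to both disks up to distance $N^\varepsilon$ from the edge.

### 4.1 The density

Let $\mathcal N(x)$ be the number of particles in the disk $B(x,1)$. The next argument is a form of Thoma's isotropic averaging [16].

**Lemma 1.** *For $x\in D_{1/8}$ and every $p$, $\|\mathcal N(x)\|_p\le C$.*

*Proof.* Suppose $B(x,6)\subset D$. Fix a configuration $Y$ of $N-1$ points, exactly $j$ of which lie in $B(x,1)$. The function

$$z\mapsto|\Psi(z,Y)|^2\,e^{|z-x|^2}\prod_{y\in Y\cap B(x,1)}|z-y|^{-2m}$$

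is subharmonic. Its values on $B(x,1)$ are thus bounded by a constant times its integral over $5<|z-x|<6$. Each $|z-y|$ is at most 2 on the first set and at least 4 on the second. Hence

$$\int_{B(x,1)}|\Psi(z,Y)|^2dz\le C4^{-j}\int_{B(x,6)}|\Psi(z,Y)|^2dz.$$

Integrating over such $Y$ and multiplying by $N$ gives

$$(j+1)\,\mathbb P(\mathcal N(x)=j+1)\le C4^{-j}\sup_{|x'-x|\le6}\mathbb E\mathcal N(x').\tag{14}$$

Sum over $j\ge j_0$, with $j_0$ a large constant. This yields $\mathbb E\mathcal N(x)\le j_0+\frac12\sup_{|x'-x|\le6}\mathbb E\mathcal N(x')$. Iterating $\lfloor N^\varepsilon/100\rfloor$ times and using $\mathcal N\le N$, we get $\mathbb E\mathcal N\le C$ on $D_{1/10}$. Now (14) gives an exponential tail on $D_{1/8}$. ∎

**Lemma 2.** *Let $x^0,y^0\in D_{1/8}^n$, let $T$ be a Bargmann kernel, and let $A\ge0$ be a symmetric function of $N$ points. Suppose that*

$$|T(x;y)|\le\frac{N!}{(N-n)!}\int A(x,X)\,|\Pi|\,dX\quad\text{on }\mathcal P(x^0,y^0).$$

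*Then $|T(x^0;y^0)|\le C\|A\|_4$. In particular, $|\gamma_n|\le C$ on $D_{1/8}^n\times D_{1/8}^n$.*

*Proof.* By (13) and the Cauchy–Schwarz inequality,

$$|T(x^0;y^0)|^2\le C\,\mathbb E\Big[A^2\prod_i\mathcal N(x_i^0)\Big]\,\mathbb E\Big[\prod_i\mathcal N(y_i^0)\Big].$$

Apply Hölder's inequality and Lemma 1. ∎

### 4.2 The potential and the field

Put

$$h(z)=\sum_j\log|z-z_j|-\frac{|z|^2}{2m},\qquad\mathcal E(z)=\int\frac{\xi(dw)}{z-w}.$$

In $D$ we have $\mathcal E=2\partial h$. Weighted Lagrange polynomials, and the identity (17) below, were used for Coulomb gases by Ameur [17].

**Lemma 3.** *For every $p$,*

$$\|h(x)-h(y)\|_p\le C\log(2+|x-y|)\qquad(x,y\in D_{1/4}),\tag{15}$$

$$\Big\|\int_{B(x,s)}|\mathcal E|\,\Big\|_p\le Cs^2\qquad(s\ge1,\ B(x,s)\subset D_{1/3}).\tag{16}$$

*Proof.* Let

$$\ell_j(x)=e^{-(|x|^2-|z_j|^2)/2m}\prod_{i\ne j}\frac{|x-z_i|}{|z_j-z_i|}.$$

Multiplying $|\Psi|^2$ by $\ell_j(x)^{2m}$ replaces $z_j$ by $x$. So for any $g\ge0$,

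$$\mathbb E\sum_j\ell_j(x)^{2m}g(z_j)=\gamma_1(x;x)\int_\Lambda g.\tag{17}$$

Introduce the polynomial and its weighted modulus

$$b(z)=e^{-|y|^2/2m}\Big(\sum_{k\le(N-1)/2}\frac{(z\bar y/2m)^k}{k!}\Big)^2,\qquad q(z)=|b(z)|e^{-|z|^2/2m}.$$

Then $q(z)\le e^{-(|z|-|y|)^2/2m}$, and orthogonality of the monomials gives $\int q\le2\pi m$. Also $q(y)\ge c$, because $\sqrt{q(y)}$ is the probability that a Poisson variable of mean at most $N/2$ does not exceed $(N-1)/2$.

Since $\deg b<N$, we may expand $b(y)/\prod_j(y-z_j)$ in partial fractions. Taking absolute values gives

$$q(y)\,e^{h(x)-h(y)}\le\sum_j\ell_j(x)\frac{|x-z_j|}{|y-z_j|}q(z_j)\le(1+|x-y|)\sum_j\big(1+\ell_j(x)^{2m}\big)g(z_j),$$

where $g(z)=q(z)(1+|y-z|^{-1})$. We have $\int g\le C$. The density is bounded on $D_{1/8}$ and $g=O(N^{-\infty})$ outside it, so $\mathbb E\sum_jg(z_j)\le C$. With (17), this proves

$$\mathbb E\,e^{h(x)-h(y)}\le C(1+|x-y|).$$

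The same bound holds with $x$ and $y$ exchanged, and (15) follows.

For (16) it suffices, by covering, to treat a unit disk centred at $x\in D_{1/3}$. On $B(x,3)$ write

$$h(w)-h(x)=\sum_{z_j\in B(x,3)}\log|w-z_j|-\frac{|w-x|^2}{2m}+h_0(w),$$

with $h_0$ harmonic. The estimate $\sup_{B(x,1)}|\nabla h_0|\le C\int_{B(x,3)}|h_0|$ gives

$$\int_{B(x,1)}|\mathcal E|\le C\Big(1+\#\{j:z_j\in B(x,3)\}+\int_{B(x,3)}|h(w)-h(x)|\,dw\Big).$$

Now use Lemma 1 and (15). ∎

Let $g$ be smooth and bounded, with $\bar\partial g$ compactly supported. By Liouville's theorem, $g$ is the Cauchy transform of $\bar\partial g$ plus a constant. Since $\xi$ is neutral,

$$\xi(g):=\int g\,d\xi=-\frac1\pi\int\bar\partial g\;\mathcal E.\tag{18}$$

### 4.3 Quadratic expressions

Write

$$\xi^2(G)=\iint_{z\ne w}G(z,w)\,\xi(dz)\,\xi(dw),\qquad K_a(z,w)=\frac{a(z)-a(w)}{z-w}.$$

The next bound is of the type used in the transport method of [14]. Fix a smooth function $0\le\chi\le1$ that equals 1 on $|z|\le1$ and vanishes on $|z|\ge2$.

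**Lemma 4.** *Let $\Omega\subset D_{1/2}$ be a closed disk of radius $s\ge1$. Let $a_1,\dots,a_q$ be smooth and supported in $\Omega$, with $|\nabla^ja_i|\le\lambda_is^{1-j}$ for $0\le j\le3$. Then*

$$\|\xi^2(K_{a_1}\cdots K_{a_q})\|_p\le C_{p,q}\,s^2\lambda_1\cdots\lambda_q.$$

*Proof.* Take all $\lambda_i=1$. Let $G$ be the product of the kernels and $\Omega'$ the closed 2-neighbourhood of $\Omega$. Then $G$ is bounded and vanishes if both variables lie outside $\Omega$. On $\Omega'\times\Omega'$ we have $|\nabla^jG|\le C|z-w|^{-j}$ for $j\le3$. By Lemma 1, the part $\chi(z-w)G$ contributes at most $Cs^2$.

The remainder $G_1=(1-\chi(z-w))G$ is smooth. It is holomorphic in either variable when that variable is outside $\Omega'$. Thus $G_2=\bar\partial_z\bar\partial_wG_1$ is supported in $\Omega'\times\Omega'$, and $|\nabla G_2|\le C(1+|z-w|)^{-3}$.

Cover $\Omega'$ by $O(s^2)$ disjoint unit squares $\square$ with centres $z_\square$. Apply (18) in both variables and integrate by parts in $w$:

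$$\xi^2(G_1)=-\frac2{\pi^2}\sum_\square\int_\square\mathcal E(z)\int\partial_wG_2(z,w)\,\big(h(w)-h(z_\square)\big)\,dw\,dz.$$

By Lemma 3 and Hölder's inequality, each summand has norm at most $C\int(1+|w|)^{-3}\log(2+|w|)\,dw\le C$. ∎

## 5. Area-preserving flows

Let $f$ be real, smooth and supported in $D_{1/2}$. The vector field $v=i\bar\partial f$ has zero divergence. Put $L_v=v\partial+\bar v\bar\partial$, and let $V$ be the sum of $L_v$ over all particle coordinates.

The Cauchy transform of $v$ and the field of the uniform disk give

$$m\rho_b\int_DK_v(z,w)\,dw=v(z)\bar z-if(z).$$

The right side has integral $-2i\int f$. Insert these facts in

$$\frac{V\Psi}{\Psi}=m\sum_{i<j}K_v(z_i,z_j)-\sum_j\operatorname{Re}\big(v(z_j)\bar z_j\big).$$

The result is

$$\boxed{\ \frac{V\Psi}\Psi=\frac m2\xi^2(K_v)+i\sum_j\varphi(z_j)+i\rho_b\int f,\qquad\varphi=\operatorname{Im}(v\bar z)-f.\ }\tag{19}$$

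In particular, $V|\Psi|^2=S|\Psi|^2$ with $S=m\operatorname{Re}\xi^2(K_v)$.

The flow of $v$ preserves the background, so it transports $\xi$. Therefore $V\xi(g)=\xi(L_vg)$ and $V\xi^2(G)=\xi^2((L_v^z+L_v^w)G)$ for the kernels used here. Moreover,

$$(L_v^z+L_v^w)K_a=K_{L_va}-K_vK_a.\tag{20}$$

For fixed $N$, all the functions $V^jS$ are thus bounded. The flow preserves Lebesgue measure on $\Lambda^N$, so integration by parts along $V$ has no boundary terms. For integer $p\ge1$ it gives $\mathbb ES^{2p}=-(2p-1)\,\mathbb E[S^{2p-2}\,VS]$. By Hölder's inequality,

$$\|S\|_{2p}^2\le(2p-1)\|VS\|_p.\tag{21}$$

**Lemma 5.** *Suppose that $v=i\bar\partial f$ is supported in a disk of radius $s\ge1$ in $D_{1/2}$, and that $|\nabla^jv|\le C_j\lambda s^{1-j}$ for all $j\ge0$. Then $\|V^jS\|_p\le C_{j,p}(\lambda s)^{j+1}$ for all $j\ge0$.*

*Proof.* By (20), $V^jS$ is a linear combination of terms $\operatorname{Re}\xi^2(K_{a_1}\cdots K_{a_q})$, where $a_i=L_v^{j_i}v$ and $\sum_i(j_i+1)=j+1$. Lemma 4 bounds each term by $Cs^2\lambda^{j+1}$. This proves the claim for $j\ge1$, and (21) gives the case $j=0$. ∎

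We next apply (19) to both factors of $\Pi$. Assume that $v$ is constant near each of the points $x_i,y_i$, and define

$$\tau=\sum_{i=1}^n(\delta_{y_i}-\delta_{x_i}),\qquad g(w)=\int K_v(z,w)\,\tau(dz).$$

Then $g$ is smooth and bounded, and

$$\bar\partial g(w)=\bar\partial v(w)\int\frac{\tau(dz)}{w-z}.\tag{22}$$

Let $\xi$, $\mathcal E$ and $S$ refer to the configuration $(x,X)$. The net charge of $(y,X)$ is $\xi+\tau$. With $V$ acting on $x$, $y$ and $X$, we obtain

$$\boxed{\ V\Pi=\big(F-i\tau(\varphi)\big)\Pi,\qquad F=S+m\,\overline{\xi(g)}+\frac m2\,\overline{\tau(g)}.\ }\tag{23}$$

The imaginary part of $\xi^2(K_v)$, which (21) does not control, has cancelled between $\Psi$ and $\overline\Psi$. This cancellation is what allows classical estimates to control the off-diagonal density matrices.

## 6. The $n$-body density matrix

### 6.1 Decay away from the diagonal

Sewell [18] observed that covariance under magnetic translations is incompatible with off-diagonal long-range order. Here a local flow produces a similar phase, and repeated integration by parts exploits it.

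**Proposition 1.** *For $x,y\in D_1^n$ and every $p$, $|\gamma_n(x;y)|\le C(1+d(x,y))^{-p}$.*

*Proof.* Fix $x^0,y^0\in D_1^n$ and put

$$d=d(x^0,y^0),\qquad s=\min\Big(\frac d{30n},\frac{N^\varepsilon}{200n}\Big).$$

Since $d\le2\sqrt M$, we have $s\ge cd^{2\varepsilon}$ whenever $d\ge1$. As $\gamma_n$ is bounded, it suffices to prove $|\gamma_n(x^0;y^0)|\le Cs^{-p}$ for $s\ge1$ and every $p$.

Join two of the $2n$ points if their distance is at most $10s$. Each component has diameter less than $20ns<d$. By the definition of $d$, some component $\mathcal C$ contains unequal numbers of $x$'s and $y$'s.

Let $f$ be the indicator of the $5s$-neighbourhood of $\mathcal C$, mollified over distance $s$. It equals 1 within distance $4s$ of $\mathcal C$ and vanishes within distance $4s$ of the other points. It is supported in a disk $\Omega\subset D_{1/2}$ of radius $26ns$, and $|\nabla^jf|\le C_js^{-j}$. Lemma 5 applies with $\lambda=s^{-2}$.

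Let $(x,y)\in\mathcal P(x^0,y^0)$. The field $v$ vanishes near these points, so $V$ acts only on $X$ and $\tau(g)=0$. Also $q=\tau(\varphi)=-\tau(f)$ is a nonzero integer. From (23) and $\int V(G\Pi)\,dX=0$ we get

$$iq\int G\,\Pi\,dX=\int(VG+FG)\,\Pi\,dX.$$

Starting from $G=1$ and iterating $p$ times gives

$$\gamma_n(x;y)=(iq)^{-p}\frac{N!}{(N-n)!}\int\big[(V+F)^p1\big]\,\Pi\,dX.\tag{24}$$

The bracket is a linear combination of products $\prod_iV^{j_i}F$ with $\sum_i(j_i+1)=p$.

Here $g(w)=v(w)\int\tau(dz)/(w-z)$, and the support of $v$ is at distance at least $3s$ from that of $\tau$. Hence $|\nabla L_v^jg|\le Cs^{-3-2j}$. By (18),

$$|V^jF|\le A_j:=|V^jS|+Cs^{-3-2j}\int_\Omega|\mathcal E|.$$

Each $A_j$ is a symmetric function of $(x,X)$ alone. Lemmas 3 and 5 give $\|A_j\|_{4p}\le Cs^{-j-1}$. Hölder's inequality and Lemma 2, applied to (24), finish the proof. ∎

### 6.2 Factorization of an isolated pair

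We now spread a translation over many scales. This is the Mermin–Wagner method, developed for particle systems in [19, 20] and for the 2dOCP in [10]. The passage from diagonal to off-diagonal values by analyticity goes back to MacDonald and Girvin [21].

**Proposition 2.** *Let $x=(x_1,x')$ and $y=(y_1,y')$ belong to $D_1^n$, and let $2\le r\le N^\varepsilon/2$. Suppose that $|x_1-y_1|\le r^{1/4}$ and that every point of $x'$ and $y'$ is at distance at least $r$ from $y_1$. Then*

$$\big|\gamma_n(x;y)-m^{-1}P(x_1,y_1)\,\gamma_{n-1}(x';y')\big|\le C(\log r)^{-1/4}.$$

*Proof.* We may assume that $r$ is large. Denote the given point $y_1$ by $o$, and put $J=\lfloor\frac12\log_4r\rfloor$. For $1\le l\le J$ let $s_l=4^lr^{1/4}$, so that $s_l\le r^{3/4}$. For $\alpha\in\{1,i\}$ define

$$f_l(z)=2\operatorname{Im}\big(\alpha\,\overline{(z-o)}\big)\,\chi\Big(\frac{z-o}{s_l}\Big),\qquad v_l=i\bar\partial f_l,\qquad f=\frac1J\sum_{l=1}^Jf_l.$$

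Then $v_l=\alpha$ on $B(o,s_l)$, $v_l=0$ outside $B(o,2s_l)$, and $|\nabla^jv_l|\le C_js_l^{-j}$.

*Step 1: the size of $S$.* By (20), $VS=m\operatorname{Re}\xi^2(K_{L_vv}-K_v^2)$. Since the supports are nested,

$$L_vv=J^{-2}\sum_l\big(L_{v_l}v_l+(J-l)L_\alpha v_l\big).$$

Lemma 4 bounds $\xi^2(K_{L_{v_l}v_l})$ and $\xi^2(K_{v_l}^2)$ by a constant in every $L^p$. The field $L_\alpha v_l=i\bar\partial(L_\alpha f_l)$ satisfies the hypothesis of Lemma 5 with $\lambda=s_l^{-2}$. Hence $\|\operatorname{Re}\xi^2(K_{L_\alpha v_l})\|_p\le C/s_l$.

For $l<l'$, the kernel $K_{v_l}K_{v_{l'}}$ vanishes near the diagonal and is smooth. It satisfies

$$\bar\partial_z\bar\partial_w\big(K_{v_l}K_{v_{l'}}\big)=-\frac{\bar\partial v_l(z)\,\bar\partial v_{l'}(w)+\bar\partial v_{l'}(z)\,\bar\partial v_l(w)}{(z-w)^2}.$$

On the support of this expression, $|z-w|\ge s_{l'}/2$. Equations (18) and (16) give $\|\xi^2(K_{v_l}K_{v_{l'}})\|_p\le Cs_l/s_{l'}$.

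Summing these bounds, we find $\|VS\|_2\le C/J$. By (21), $\|S\|_4\le CJ^{-1/2}$.

*Step 2: the other terms of $F$.* Let $x_1,y_1$ vary in $B(o,2r^{1/4})$, and let the other points vary in unit disks about their given positions. On the support of $\bar\partial v_l$, the pair $x_1,y_1$ acts as a dipole, so

$$\Big|\int\frac{\tau(dz)}{w-z}\Big|\le C\Big(\frac{r^{1/4}}{s_l^2}+\frac1r\Big).$$

Also $|\tau(g)|\le C/r$, since only pairs consisting of one inner and one outer point contribute. By (18) and (22),

$$|F|\le A:=|S|+\frac Cr+\frac CJ\sum_l\frac1{s_l}\Big(\frac{r^{1/4}}{s_l^2}+\frac1r\Big)\int_{B(o,2s_l)}|\mathcal E|.$$

By (16), the last term has norm at most $CJ^{-1}\sum_l(4^{-l}+s_l/r)\le C/J$. Thus $\|A\|_4\le CJ^{-1/2}$.

*Step 3: approximate translation invariance.* Write $\gamma_n=P(x_1,y_1)R(x_1,y_1)$, suppressing $x'$ and $y'$. The function $R$ is entire in $(x_1,\bar y_1)$. On $B(o,s_1)$ we have $\varphi(z)=-\operatorname{Im}(\alpha\bar z)+\text{const}$, and $\varphi$ vanishes at the outer points. Differentiating $P$ shows that

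$$(L_\alpha^{x_1}+L_\alpha^{y_1})P=-i\tau(\varphi)P.$$

Integrating (23) over $X$ therefore gives

$$P(x_1,y_1)\big(\alpha\,\partial_{x_1}R+\bar\alpha\,\bar\partial_{y_1}R\big)=\frac{N!}{(N-n)!}\int F\,\Pi\,dX.$$

The left side is a Bargmann kernel. Apply Lemma 2 with $\alpha=1$ and with $\alpha=i$. For $x_1,y_1$ within distance $r^{1/4}$ of $o$, we obtain

$$|\partial_{x_1}R|+|\bar\partial_{y_1}R|\le CJ^{-1/2}e^{|x_1-y_1|^2/2}.$$

Integrate along segments, using that $e^{-u^2/2}\int_0^ue^{t^2/2}dt$ is bounded. In the same region,

$$\begin{aligned}|\gamma_n(x_1,x';o,y')-P(x_1,o)R(o,o)|&\le CJ^{-1/2},\\|R(z,z)-R(o,o)|&\le CJ^{-1/2}|z-o|.\end{aligned}\tag{25}$$

*Step 4: the value of $R(o,o)$.* Put $t=J^{1/4}$. Choose a smooth probability density $\eta$ supported in $B(o,t)$, with $|\nabla\eta|\le Ct^{-3}$. By the symmetry of the integrand in (7),

$$\frac1\pi\int\eta(z)R(z,z)\,dz=\frac{N!}{(N-n+1)!}\int\big(\rho_b+\xi(\eta)\big)\,\Psi(x',X')\overline{\Psi(y',X')}\,dX',$$

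where $X'\in\Lambda^{N-n+1}$ and $\xi$ refers to $(x',X')$. The term with $\rho_b$ equals $\rho_b\gamma_{n-1}(x';y')$.

The difference between the left side and this term is a Bargmann kernel in $(x',y')$. By Lemma 2, (18) and (16), it is at most $C\|\xi(\eta)\|_4\le C/t$. For $n=1$ it is simply $\mathbb E\,\xi(\eta)$, and the same bound holds. Using (25) and $\pi\rho_b=1/m$, we get

$$R(o,o)=m^{-1}\gamma_{n-1}(x';y')+O(J^{-1/4}).$$

The first inequality of (25) completes the proof. ∎

### 6.3 Proof of Theorem 2

Let $\Delta$ be the difference on the left of (8), and let $d=d(x,y)$. Proposition 1 and the Gaussian decay of $P$ give

$$|\Delta|\le C(1+d)^{-5p}.\tag{26}$$

Put $r=\frac12\min(r(x),N^\varepsilon)$, so that $\log(2+r(x))\le C\log(2+r)$. We claim that

$$|\Delta|\le C[\log(2+r)]^{-1/4}.\tag{27}$$

If $r$ is bounded or $d>r^{1/4}$, this follows from (26). Otherwise, permute the $y_i$ so that $|x_i-y_i|\le r^{1/4}$ for all $i$. This does not change $|\Delta|$. Applying Proposition 2 successively to the $n$ pairs gives

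$$\gamma_n=m^{-n}\prod_iP(x_i,y_i)+O\big((\log r)^{-1/4}\big).$$

The other permutations in (8) contribute $O(e^{-r^2/2})$, which proves (27).

The geometric mean of (26) and (27), with weights $1/5$ and $4/5$, is (8). ∎

## 7. Multiplicities in a typical partition

To prove Theorem 1, use Theorem 2 with $\varepsilon/2$ in the definition of $D_1$. By Chernoff's bound, each $\psi_{k_i}$ has mass $O(N^{-\infty})$ outside $D_1$. The operator $\gamma_n$ on $L^2(\Lambda^n)$ is positive and has trace at most $N^n$. We may therefore restrict every variable in (12) to $D_1$, at a cost $O(N^{-\infty})$.

By (11) and the reproducing property of $P$,

$$\iint_{D_1\times D_1}\overline{\psi_{k_i}(z)}\,P(z,w)\,\psi_{k_j}(w)\,dz\,dw=\delta_{k_ik_j}+O(N^{-\infty}).$$

Up to the same error, the main term of (8) thus contributes

$$m^{-n}\sum_\sigma(\operatorname{sgn}\sigma)^m\prod_i\delta_{k_i,k_{\sigma(i)}}=m^{-n}\prod_kc(j_k).$$

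For the remainder take $p>2n$. The kernel $(1+d(x,y))^{-p}$ has bounded integrals in $x$ and in $y$, so it defines a bounded operator on $L^2(\mathbb C^n)$. The remainder is therefore at most

$$C\Big(\int_{\Lambda^n}|\psi_{\mathbf k}(x)|^2\,[\log(2+r(x))]^{-2/5}\,dx\Big)^{1/2}.\tag{28}$$

This proves (5) for $n=1$.

For $n\ge2$, the $x_i$ are independent under the density $|\psi_{\mathbf k}|^2$. In each pair $i<j$ we have $k_j\ge\kappa$. By (11), the event $r(x)\le\kappa^{1/8}$ then has probability at most $C(1+\kappa)^{-1/4}$. Splitting (28) according to this event proves (5). ∎

To obtain (6), let $m$ be odd and put

$$Y_k=n_k(1-n_{k+1})\cdots(1-n_{k+g-1})\,n_{k+g},\qquad a=m^{-2}(1-1/m)^{g-1}.$$

The number of gaps equal to $g$ is $\sum_kY_k$. Theorem 1 gives $\langle Y_k\rangle_N\to a$ and $\langle Y_kY_l\rangle_N\to a^2$, uniformly for $\sqrt M\le k,l\le M-2M^{3/4}$ with $|k-l|>g$. Since $0\le Y_k\le1$, it follows that $N^{-1}\sum_kY_k\to ma$ in mean square.

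## 8. The mixing term of the excess energy for odd Γ/2

Following [1], we separate the angular part of the interaction,

$$u(z,w)=-\log\frac{|z-w|}{\max(|z|,|w|)}=\sum_{j\ge1}\frac1j\Big(\frac{r_<}{r_>}\Big)^j\cos j\theta.$$

Here $r_<$ and $r_>$ are the smaller and larger modulus, and $\theta$ is the angle between $z$ and $w$. The rest of the energy depends only on the moduli, so it has no cross terms between different partitions.

In a Slater determinant the direct integrals of $u$ vanish. The exchange integral of the orbitals $l<k$ is $p_{kl}/(k-l)$, where

$$p_{kl}=\iint_{z,w\in\Lambda,\ |z|<|w|}|\psi_k(z)|^2|\psi_l(w)|^2\,dz\,dw.$$

Consequently,

$$Q^{-2}\langle\mathbb U_\mu\rangle_N=\mathbb E\sum_{i<j}u(z_i,z_j)+\sum_{l<k<M}\langle n_kn_l\rangle_N\frac{p_{kl}}{k-l}.\tag{29}$$

### 8.1 The exchange sum

For the soft disk, $p_{kl}$ compares independent Gamma variables of shapes $k+1$ and $l+1$. It equals the probability of at least $k+1$ heads in $k+l+1$ fair tosses. Hence

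$$\Big|p_{kl}-\frac12\Big|\le\frac{C(k-l)}{\sqrt k},\qquad p_{kl}\le\frac{Ck}{(k-l)^2}.$$

Splitting the sum at $k-l=\sqrt k$ gives

$$\sum_{l<k}\frac{p_{kl}}{k-l}=\frac14\log k+O(1).$$

By (11), the hard-disk value of $p_{kl}$ is at most a constant times the soft-disk value. The two differ by $O(N^{-\infty})$ when $k\le M-M^{3/4}$.

The indices $k>M-M^{3/4}$ thus contribute $O(M^{3/4}\log M)$ to (29). For the others, Theorem 1 gives $\langle n_kn_l\rangle_N=m^{-2}+O([\log(2+k)]^{-1/5})$. Therefore

$$\sum_{l<k<M}\langle n_kn_l\rangle_N\frac{p_{kl}}{k-l}=\frac1{4m}N\log N+O\big(N(\log N)^{4/5}\big).\tag{30}$$

### 8.2 The total angular energy

Write $B_t=B(0,t)$. The kernel $u$ integrates to zero against the radial background. Since $\xi$ is neutral,

$$H=\sum_{i<j}u(z_i,z_j)+\frac12\sum_j\log|z_j|+\frac12I,\qquad I=\int_0^\infty\xi(B_t)^2\frac{dt}t.\tag{31}$$

We first show that $\mathbb EH$ and $\mathbb EI$ are $O(N)$, by the classical smearing and cell arguments (compare [22]).

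Let $\tilde\xi$ be obtained from $\xi$ by spreading each particle uniformly over the unit disk around it. Smearing does not increase pair energies. It adds a bounded self-energy per particle, and it changes each particle's interaction with the background by $O(1)$. Gauss's law and the Cauchy–Schwarz inequality on circles then give

$$\int_0^\infty\tilde\xi(B_t)^2\frac{dt}t\le-\iint\log|z-w|\,\tilde\xi(dz)\,\tilde\xi(dw)\le2H+CN.\tag{32}$$

In particular, $H\ge-CN$.

Let $Z(\beta)=\int_{\Lambda^N}e^{-\beta U/Q^2}$. Since $\int e^{-m\zeta}\le CN$, we have $Z(m)\le(CN)^N$. For a lower bound, divide $D$ into $N$ annular sectors of equal area and bounded diameter. With one independent uniform particle in each sector, the mean of $H$ is at most $CN$. Jensen's inequality gives $Z(2m)\ge N!\,e^{-CN}$. Hence

$$\exp(mU_{exc}/Q^2)\le Z(m)/Z(2m)\le e^{CN}.$$

As $-CN\le H\le U/Q^2$, both $U_{exc}$ and $\mathbb EH$ are $O(N)$.

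For $t\ge2$,

$$|\xi(B_t)|\le|\tilde\xi(B_{t-1})|+|\tilde\xi(B_{t+1})|+Ct\,1_{t\le\sqrt M+1}.$$

For $t\le2$, Lemma 2 gives $\mathbb E\,\xi(B_t)^2\le Ct^2$. With (32), these bounds prove $\mathbb EI=O(N)$.

Finally, the density is $\sum_{k<M}\langle n_k\rangle_N|\psi_k|^2$. It is bounded on all of $\Lambda$, by $n_k\le1$ and (11). Hence $\mathbb E\sum_j\log_+(\sqrt M/|z_j|)\le CN$. The same formula gives $\mathbb E\sum_j|z_j|^2\le NM$, so Jensen's inequality yields $\mathbb E\sum_j\log|z_j|\le\frac N2\log M$. Thus $\mathbb E\sum_j\log|z_j|=\frac N2\log N+O(N)$, and (31) becomes

$$\mathbb E\sum_{i<j}u(z_i,z_j)=-\frac14N\log N+O(N).\tag{33}$$

Equations (29), (30) and (33) prove (9). For $m=1$ the two leading terms cancel, in agreement with the fact that there is only one partition. ∎

## 9. The determinantal term of the pair density for odd Γ/2

By the Cauchy–Binet formula,

$$\det[k_\mu(z_i,z_j)]=\sum_{l<k<M}n_kn_l\,b_{kl},\qquad b_{kl}=|\psi_k(z_1)\psi_l(z_2)-\psi_l(z_1)\psi_k(z_2)|^2.$$

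For the soft disk, the numbers $\pi|\psi_k(z)|^2$ are Poisson weights of mean $|z|^2$. Summing over all pairs gives

$$\sum_{l<k}b_{kl}=\pi^{-2}\big(1-e^{-|z_1-z_2|^2}\big).$$

Let $t=\max(|z_1|^2,|z_2|^2)$, so that $t\le M-N^\varepsilon\sqrt M$. By the Poisson tail bounds, pairs with $k<t/2$ contribute $O(e^{-ct})$. Pairs with $k>M-M^{1/2+\varepsilon/2}$ contribute $O(N^{-\infty})$. For all other pairs, Theorem 1 gives

$$\langle n_kn_l\rangle_N=m^{-2}+O\big([\log(2+t)]^{-1/5}\big).$$

This proves (10) for the soft disk.

For the hard disk, (11) shows that the $b_{kl}$ with $k<M$ change by bounded factors. For the retained pairs these factors are $1+O(N^{-\infty})$. The same conclusion follows, and Theorem 3 is proved. ∎

## 10. Concluding remarks

For every integer $\Gamma/2\ge2$, the period of the root partition disappears from the local statistics of a typical partition away from its two ends. The limiting multiplicities depend only on the filling $2/\Gamma$ and on the parity of $\Gamma/2$. They therefore show no sign of any transition that the plasma may undergo. For odd $\Gamma/2$, and in the bulk far from the centre, every departure of the pair density from the Gaussian hole in (10) lies in the mixing term $\mathbb S_\mu$.

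Several questions remain open. Theorem 1 does not cover the last $M^{1/2+\varepsilon}$ orbitals, which contain the edge layer, where strong oscillations are seen numerically [5]. We do not expect the logarithmic rate to be optimal. Finally, independence of a fixed number of multiplicities does not determine the entropy of the weights (4). That quantity bears on how far the monomial expansion can be truncated.
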